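# Cubic Radial Basis Function Surrogates Stay Fully Linear When They Interpolate Every Evaluation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Trust region methods with radial basis function surrogates recycle expensive evaluations, but their convergence theory admits only a bounded and screened subset of the data. We prove that the cubic kernel with a linear tail needs no screening. For a function with Lipschitz gradient, the interpolant on $N$ sites satisfies the fully linear error bounds as soon as some of the sites are well poised. The constant is of order $\sqrt N\log^{3/4}N$, however clustered or remote the other sites are. The exponent $1/2$ is sharp, and Gaussian and multiquadric models admit no such bound. We also bound the energy of the interpolant by the length of a spanning tree of the sites, up to logarithms and in every dimension. As a consequence, a trust region method that interpolates its entire database reaches an $\varepsilon$-Pareto critical point of a heterogeneous, convexly constrained problem in $n$ variables within $O(n\varepsilon^{-2}\log^{3/2}(n/\varepsilon))$ feasible evaluations. This is optimal up to the logarithm.

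**Keywords:** multiobjective optimization; derivative-free optimization; trust region methods; radial basis functions; fully linear models; evaluation complexity

## 1. Introduction

When an objective is computed by a costly simulation, every function value already paid for should inform the next step. Radial basis function (RBF) models seem made for this purpose, because they interpolate any number of scattered points. Trust region methods, however, need *fully linear* models: on a ball of radius $\Delta$, the gradient error must be $O(\Delta)$ and the value error $O(\Delta^2)$ [4,5]. Optimization produces sites that cluster, line up along search directions and spread over many length scales. Provably convergent methods therefore leave much of their data unused.

The closest earlier work is the following.

- Wild, Regis and Shoemaker [6] and Wild and Shoemaker [7] construct fully linear RBF models. They cap the number of sites and reject a site if it produces a small Cholesky pivot.
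- Berkemeier and Peitz [1] bring these models to the heterogeneous multiobjective problems of Thomann and Eichfelder [3]. They prove convergence under convex constraints, assuming bounded model Hessians. They aim at a cost linear in the dimension and observe that the cubic kernel performs best, but give no bound on the total number of evaluations.
- Global methods such as Gutmann's [8] interpolate all data. Their convergence rests on dense sampling.
- Chaudhry, Scheinberg and Sun [9] analyze polynomial models with bounded Hessians. They obtain evaluation bounds of order $n^{3/2}\varepsilon^{-2}$ in the full space and $n\varepsilon^{-2}$ in random subspaces.
- For $n\ge2$, a function with Lipschitz gradient need not lie in the native space of the cubic kernel. The error estimates for such rough functions in [10–12] need some form of quasi-uniformity, and their constants depend on the dimension. For $n=1$, mesh-independent bounds for cubic splines are classical [13].

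We show that the cubic model can use all data. Theorem 1 bounds its energy by the length of a spanning tree of the sites. Theorem 2 gives pointwise error bounds without any separation, fill distance or diameter. The constants in both theorems are absolute. Theorem 3 combines them into a nearly optimal evaluation bound.

Several ideas are borrowed. Theorem 1 uses Whitney jets, chaining in the manner of Dudley, and a dilation identity of Calderón type. The weight in the proof of Theorem 2 is suggested by the weighted positivity of the polyharmonic operator due to Mayboroda and Maz'ya [14]. We derive a dimension-free version from an elementary series. The energy increment in Lemma 4 is standard and also underlies [8].

Section 2 recalls Pareto criticality, and Section 3 introduces the models and the algorithm. Sections 4 and 5 prove the two approximation theorems. Section 6 treats convergence. Section 7 gives examples that delimit the results, and Section 8 concludes.

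## 2. Criticality in Multiobjective Optimization

Consider
$$\min_{x\in\mathcal X}\ (f_1(x),\dots,f_k(x)).\tag{MOP}$$
The objectives with indices in $I_{\rm ex}$ are expensive. Only their exact values are available, and only in $\mathcal X$. The other objectives and their gradients are free. An *evaluation* computes all expensive objectives at one point.

**Assumption 1.** The set $\mathcal X\subseteq\mathbb R^n$ is closed and convex with nonempty interior. Each objective is continuously differentiable near $\mathcal X$, and its gradient is $L$-Lipschitz on $\mathcal X$.

Norms are Euclidean. Outside Section 7, $C$ denotes an absolute constant that may change from line to line. We write $\lambda_N=1+\ln N$.

Following [1,2], we measure criticality by
$$\omega(x)=-\min_{d\in\mathcal X-x,\ \|d\|\le1}\ \max_\ell\ \langle\nabla f_\ell(x),d\rangle.\tag{1}$$
It vanishes exactly at Pareto critical points.

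**Lemma 1.** Let $d$ solve the problem in (1) with the gradients replaced by vectors $g_\ell$ satisfying $\|g_\ell-\nabla f_\ell(x)\|\le\delta$. For $0<\Delta\le1$, the point $x+\Delta d$ is feasible, and
$$f_\ell(x+\Delta d)\le f_\ell(x)-\Delta\big(\omega(x)-2\delta-L\Delta/2\big)\quad\text{for all }\ell.$$

*Proof.* The replacement changes the objective in (1) by at most $\delta$. Hence $\max_\ell\langle\nabla f_\ell(x),d\rangle\le-\omega(x)+2\delta$. Convexity of $\mathcal X$ and Taylor's theorem finish the proof. ∎

## 3. Surrogate Models and the Algorithm

### 3.1. Cubic Radial Basis Function Models

A *functional* is a finite sum $\mu=\sum_ic_i\delta_{x_i}$, acting by $\mu(f)=\sum_ic_if(x_i)$. It is *balanced* if it annihilates all affine functions. For a kernel $Q$ and a second functional $\nu=\sum_jc_j'\delta_{y_j}$, put
$$Q[\mu,\nu]=\sum_{i,j}c_ic'_jQ(x_i,y_j),\qquad Q[\mu]=Q[\mu,\mu].$$
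From now on $Q(x,y)=\|x-y\|^3$. It is classical that $Q[\mu]>0$ for every nonzero balanced $\mu$ [15, Ch. 8].

Let $\Xi\subset\mathcal X$ be a finite set containing $n+1$ affinely independent points. We call such a set a *database*. The *cubic model* of $f$ on $\Xi$ is the unique interpolant of the form
$$m(x)=\sum_{\xi\in\Xi}c_\xi\|x-\xi\|^3+p(x),$$
where $p$ is affine and $c=\sum c_\xi\delta_\xi$ is balanced. For balanced $\nu$ we have $\nu(m)=Q[c,\nu]$. The *energy* of the model is
$$E(m)=Q[c]=c(f).\tag{2}$$

We shall use two further kernels:
$$K(x,y)=\|x-y\|^3-\|x\|^3-\|y\|^3+3(\|x\|+\|y\|)\langle x,y\rangle,$$
$$H(x,y)=(\|x\|+\|y\|)\,K(x,y).$$
Every term of $K-Q$ is affine in one argument, so $K[\mu,\nu]=Q[\mu,\nu]$ for balanced $\mu,\nu$. Also $K(0,\cdot)=0$ and $K(x,x)=4\|x\|^3$.

For $x,y\ne0$, write $a=\|x\|$, $b=\|y\|$ and
$$U=2(ab+\langle x,y\rangle),\qquad W=\frac{U}{(a+b)^2}=1-\frac{\|x-y\|^2}{(a+b)^2}\in[0,1].$$
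Define $\beta_j$ by $(1-w)^{3/2}=1-\frac32w+\sum_{j\ge2}\beta_jw^j$. Then $\beta_2=3/8$ and $\beta_{j+1}=\beta_j(j-3/2)/(j+1)$. In particular, $\beta_3=1/16$ and $\beta_{j+2}\ge\beta_j/16>0$.

**Lemma 2.** The kernels $W$, $K$ and $H$ are positive semidefinite. In the semidefinite order on $\mathbb R^n\setminus\{0\}$,
$$H\succeq3ab\langle x,y\rangle,\qquad H\succeq4a^2b^2\sum_{j\ge0}\beta_{j+2}W^j.\tag{3}$$

*Proof.* Expand $\|x-y\|^3=(a+b)^3(1-W)^{3/2}$. The first two terms add up to $a^3+b^3-3(a+b)\langle x,y\rangle$. Therefore
$$K=\sum_{j\ge2}\beta_j\frac{U^j}{(a+b)^{2j-3}},\qquad H=U^2\sum_{j\ge0}\beta_{j+2}W^j.$$
The kernels $U$ and $(a+b)^{-1}=\int_0^\infty e^{-ta}e^{-tb}\,dt$ are positive semidefinite, and sums and products preserve this property. For (3), insert $U^2=4a^2b^2+8ab\langle x,y\rangle+4\langle x,y\rangle^2$ and discard terms. ∎

### 3.2. A Geometry Certificate

**Definition 1.** For $x\in\Xi=\{\xi_i\}$, let
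$$V(x;\Xi)=\max_{\|v\|=1}\ \min\Big\{\sum_{i,j}u_iu_jK(\xi_i-x,\xi_j-x):\ \sum_iu_i(\xi_i-x)=v\Big\}.$$

This is the squared power function of the gradient at $x$. It is the largest eigenvalue of an $n\times n$ matrix and requires no evaluations. It scales linearly when $\Xi$ is dilated about $x$. Most importantly, *adding sites never increases it*.

The weight at $x$ itself is unconstrained. After translating $x$ to $0$, we thus obtain for each $v\in\mathbb R^n$ a functional $\nu_v$ on $\Xi$ with
$$\nu_v(p)=\langle\nabla p,v\rangle\ \text{ for affine }p,\qquad K[\nu_v]\le V(0;\Xi)\|v\|^2.\tag{4}$$

Ordinary poisedness controls $V$. Suppose $\Xi$ contains $x+\Delta y_1,\dots,x+\Delta y_n$, where $\|y_i\|\le1$ and $\|[y_1\cdots y_n]^{-1}\|\le A$. For a unit vector $v$, the weights on these sites satisfy $\sum|u_i|\le\sqrt nA/\Delta$. The triangle inequality for $K[\cdot]^{1/2}$ gives
$$V(x;\Xi)\le4nA^2\Delta.\tag{5}$$
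If $\Xi$ contains all points $x\pm\Delta e_i$, the weights $\pm v_i/(2\Delta)$ give
$$V(x;\Xi)\le2\Delta,\tag{6}$$
because terms from different axes cancel and $K(e_i,-e_i)=0$.

### 3.3. The Algorithm

Choose affinely independent $\xi_0,\dots,\xi_n\in\mathcal X$ with $\sum_i\|\xi_i-\xi_0\|\le1$. Fix a tolerance $\varepsilon>0$ and a nonincreasing positive sequence $(\theta_t)$.

**Algorithm 1.** Set $\Xi_0=\{\xi_0,\dots,\xi_n\}$, $x_0=\xi_0$ and $\Delta_0=1$. Every evaluated point enters the database and stays there. For $t=0,1,\dots$:

1. *Models.* For $\ell\in I_{\rm ex}$, let $m_\ell$ be the cubic model of $f_\ell$ on the current database $\Xi_t$. For the other indices, let $m_\ell=f_\ell$.
2. *Trial point.* Search by any method for $x^+\in\mathcal X$ with $\|x^+-x_t\|\le\Delta_t$ and
$$m_\ell(x^+)\le m_\ell(x_t)-\varepsilon\Delta_t/2\quad\text{for all }\ell.\tag{7}$$
If the search returns nothing, take $x^+=x_t+\Delta_td_t$, where $d_t$ solves (1) for the models. Evaluate at $x^+$.
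3. *Update.*
   - If $f_\ell(x^+)\le f_\ell(x_t)-\varepsilon\Delta_t/4$ for all $\ell$, the iteration is *successful*. Set $x_{t+1}=x^+$ and $\Delta_{t+1}=\min\{2\Delta_t,1\}$.
   - Otherwise, if $V(x_t;\Xi_t)\le\theta_t\Delta_t$, it is *unsuccessful*. Keep the iterate and halve the radius.
   - Otherwise it is *model-improving*. Keep the iterate and the radius. Evaluate at most $n+1$ feasible points, whose distances from $x_t$ sum to at most $\theta_{t+1}\Delta_t$, so that $V(x_t;\Xi_{t+1})\le\theta_{t+1}\Delta_t$.

The improvement is always possible. By scaling, the points $x_t+s(\xi_i-x_t)$, $i=0,\dots,n$, qualify for small $s>0$. If $\mathcal X=\mathbb R^n$, then by (5) the points $x_t+he_i$ qualify with $h=\theta_{t+1}\Delta_t/(4n)$. Thus $\theta_t=4n$ corresponds to sampling at the trust region radius.

The iteration types and the decrease in every objective follow the strict variant in [1]. The threshold $\varepsilon\Delta_t$ replaces the ratio and criticality tests used there. The algorithm does not use $L$.

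## 4. The Energy of a Cubic Model

In one variable, the natural cubic spline satisfies $\int(m'')^2\le\int(f'')^2$ on the interval spanned by the sites [13]. Its energy is therefore at most $CL^2$ times the length of that interval. We prove that, up to logarithms, the same holds in every dimension with a spanning tree in place of the interval.

**Definition 2.** A *jet* on a finite set $\Xi\subset\mathbb R^d$ is a family of affine functions $(P_\xi)_{\xi\in\Xi}$. Its values are $F(\xi)=P_\xi(\xi)$. It is *$L$-compatible* if, for all $\xi,\xi'\in\Xi$,
$$|P_\xi(\xi')-F(\xi')|\le L\|\xi-\xi'\|^2,\qquad\|\nabla P_\xi-\nabla P_{\xi'}\|\le L\|\xi-\xi'\|.$$

**Theorem 1.** Let $\Xi\subset\mathbb R^d$ have $N\ge2$ points, diameter $D$, and a spanning tree of total length $\Lambda$. Every $L$-compatible jet and every balanced functional $\mu$ on $\Xi$ satisfy
$$\mu(F)^2\le CL^2\min\{ND\lambda_N^{3/2},\ \Lambda\lambda_N^3\}\;Q[\mu].\tag{8}$$
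In particular, if $\Xi$ is a database and $f$ has $L$-Lipschitz gradient on $\mathcal X$, its cubic model satisfies
$$E(m)\le CL^2\Lambda\lambda_N^3.\tag{9}$$

The proof writes $F$ as a sum of Gaussian averages. The next lemma controls such averages without any loss in the dimension. For $\sigma>0$ and $x\in\mathbb R^d$, let $p_x^\sigma$ be the normal density on $\mathbb R^{3d}$ with identity covariance and mean $(x/\sigma,\ x/(2\sigma),\ x/\sigma)$.

**Lemma 3.** For every balanced $\mu=\sum_ic_i\delta_{x_i}$ there is a continuous function $\sigma\mapsto A_\sigma\ge0$ such that, for measurable $h$ with finite right-hand side,
$$\Big|\sum_ic_i\int hp^\sigma_{x_i}\Big|\le3A_\sigma\Big(\int h^2\max_ip^\sigma_{x_i}\Big)^{1/2},\tag{10}$$
and
$$\int_0^\infty\sigma^2A_\sigma^2\,d\sigma=C\,Q[\mu].\tag{11}$$

*Proof of Lemma 3.* Suppress the superscript $\sigma$. On $\mathbb R^{3d}\times(0,\infty)$, define
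$$\Phi_x(z,u)=\big(1-u/p_x(z)\big)_+^2,\qquad A_\sigma=\Big\|\sum_ic_i\Phi_{x_i}\Big\|_{L^2}.$$
We have $\int_0^\infty\Phi_x\,du=p_x/3$. The Cauchy–Schwarz inequality on $\{u<\max_ip_{x_i}(z)\}$ gives (10).

Direct integration yields
$$\int_0^\infty\Phi_x\Phi_y\,du=\sqrt{p_xp_y}\ \psi\Big(\ln\frac{p_x}{p_y}\Big),\qquad
\psi(t)=\frac{10e^{-|t|/2}-5e^{-3|t|/2}+e^{-5|t|/2}}{30}.$$
The first and third one-sided derivatives of $\psi$ vanish at zero. Thus $\psi$ is even and $C^4$, with bounded derivatives up to order four.

The means of $p_x$ and $p_y$ are at distance $r=3\|x-y\|/(2\sigma)$. The function $\sqrt{p_xp_y}$ is $e^{-r^2/8}$ times the normal density centered at their midpoint. Under that density, $\ln(p_x/p_y)$ has law $\mathcal N(0,r^2)$. Hence
$$\langle\Phi_x,\Phi_y\rangle=\phi(r):=e^{-r^2/8}\,\mathbb E\psi(rg),\qquad g\sim\mathcal N(0,1).$$
The function $\phi$ is even, bounded, $C^4$ and independent of $d$. Therefore
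$$\tilde\phi(r):=\phi(r)-\phi(0)-\tfrac12\phi''(0)r^2=O(\min\{r^2,r^4\}).$$
The quadratic forms of the kernels $1$ and $\|x-y\|^2$ vanish on balanced functionals. We may thus replace $\phi$ by $\tilde\phi$ in $A_\sigma^2$. Finally,
$$\int_0^\infty\sigma^2\tilde\phi\Big(\frac{3\|x-y\|}{2\sigma}\Big)d\sigma=\frac{27}8\|x-y\|^3\int_0^\infty\frac{\tilde\phi(r)}{r^4}\,dr,$$
with absolute convergence. This proves (11). ∎

*Proof of Theorem 1.* Write $\lambda=\lambda_N$. Let $\pi(z)$ be a nearest site to $z$, with ties broken by a fixed order. For $x\in\Xi$ and a standard normal vector $g$, the point $Y=\pi(x+\sigma g)$ satisfies $\|Y-x\|^2\le2\sigma\langle g,Y-x\rangle$. So $\|Y-x\|/(2\sigma)$ is at most the largest absolute value of $N-1$ standard normal variables. It follows that
$$(\mathbb E\|Y-x\|^8)^{1/8}\le C\sigma\sqrt\lambda.\tag{12}$$

*Decomposition.* Fix a root $\xi_*\in\Xi$. Put $s_0=D/\sqrt\lambda$, choose $s\in[s_0,2s_0]$, and let $\sigma_j=2^{-j}s$. On $\Xi$, define
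$$F_{-1}=P_{\xi_*},\qquad F_j(x)=\mathbb E\,P_{\pi(x+\sigma_jg)}(x)\quad(j\ge0).$$
Compatibility and (12) give $F_j\to F$. Since $\mu(F_{-1})=0$, we have $\mu(F)=\sum_{j\ge0}\mu(F_j-F_{j-1})$.

For $z=(z_1,z_2,z_3)\in\mathbb R^{3d}$, put
$$h_j(z)=(P_Y-P_{Y'})(\sigma_jz_3),$$
where $Y=\pi(\sigma_jz_1)$, and where $Y'=\pi(2\sigma_jz_2)$ for $j\ge1$ and $Y'=\xi_*$ for $j=0$. Under $p_x^{\sigma_j}$ we have $\sigma_jz_3=x+\sigma_jg$ with $g$ independent of $(Y,Y')$. Thus
$$h_j=(P_Y-P_{Y'})(x)+\sigma_j\langle\nabla P_Y-\nabla P_{Y'},g\rangle.$$
Use compatibility, (12) and $D\le\sigma_0\sqrt\lambda$. For every $x\in\Xi$ they give
$$\int h_jp_x^{\sigma_j}=F_j(x)-F_{j-1}(x),\qquad\Big(\int h_j^4p_x^{\sigma_j}\Big)^{1/4}\le CL\lambda\sigma_j^2.\tag{13}$$

*The tree.* Fix $j$ and suppress the superscript. Summing over the edges of the tree,
$$\max_{x\in\Xi}p_x\le p_{\xi_*}+\sum_{\{x,y\}}|p_x-p_y|.$$
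With $r$ as in Lemma 3, we have $\|\sqrt{p_x}-\sqrt{p_y}\|_{L^2}^2=2-2e^{-r^2/8}$. Hence (13) gives
$$\int h_j^2|p_x-p_y|\le\big\|h_j^2(\sqrt{p_x}+\sqrt{p_y})\big\|_{L^2}\big\|\sqrt{p_x}-\sqrt{p_y}\big\|_{L^2}\le CL^2\lambda^2\sigma_j^4\min\Big\{1,\frac{\|x-y\|}{\sigma_j}\Big\}.$$
Consequently
$$\int h_j^2\max_{x\in\Xi}p_x\le CL^2\lambda^2\sigma_j^4S_j,\qquad S_j=\min\{N,\ 1+\Lambda/\sigma_j\}.$$

*Summation.* By (10) and the Cauchy–Schwarz inequality,
$$\mu(F)^2\le CL^2\lambda^2\Big(\sum_j\sigma_jS_j\Big)\Big(\sum_j\sigma_j^3A_{\sigma_j}^2\Big).$$
The first sum is at most $4ND/\sqrt\lambda$. Since $\sigma_0\le2\Lambda$, it is also at most $\sum_j\min\{2^{1-j}N\Lambda,3\Lambda\}\le C\Lambda\lambda$.

Insert these bounds and integrate over $s\in[s_0,2s_0]$ against $ds/s$. The second sum becomes $\int_0^{2s_0}\sigma^2A_\sigma^2\,d\sigma$, so (11) proves (8).

For (9), apply (8) to the Taylor jet of $f$ with $\mu=c$, and use (2). ∎

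The energy bound matters for optimization because every wrong prediction raises the energy.

**Lemma 4.** Let $m,m'$ be the cubic models of $f$ on databases $\Xi\subseteq\Xi'$. Then $E(m')\ge E(m)$. If $x\in\Xi$, $y\in\Xi'$ and $\|y-x\|\le\Delta$, then
$$(f(y)-m(y))^2\le5\Delta^2\big(\Delta+V(x;\Xi)\big)\big(E(m')-E(m)\big).$$

*Proof.* Let $c,c'$ be the coefficient functionals. As $m'-m$ vanishes on $\Xi$, we have $Q[c'-c,c]=0$. Hence $E(m')-E(m)=Q[c'-c]$.

Translate $x$ to $0$. By (4), the functional $\mu=\delta_y-\delta_0-\nu_y$ is balanced, and
$$Q[\mu]^{1/2}=K[\mu]^{1/2}\le2\Delta^{3/2}+\Delta\sqrt{V(0;\Xi)}.$$
Apply the Cauchy–Schwarz inequality to $f(y)-m(y)=\mu(m'-m)=Q[c'-c,\mu]$. ∎

## 5. Fully Linear Models without Screening

**Theorem 2.** Let $f$ have $L$-Lipschitz gradient on $\mathcal X$, and let $m$ be its cubic model on any database $\Xi$ of $N$ points. For all $x\in\Xi$ and $y\in\mathcal X$,
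$$\|\nabla f(y)-\nabla m(y)\|\le C_0L\sqrt N\lambda_N^{3/4}\big(\|y-x\|+V(x;\Xi)\big),\tag{14}$$
where $C_0$ is absolute. Moreover, $|f(y)-m(y)|$ is at most $\|y-x\|$ times the right-hand side.

Together with (5), this gives both fully linear error bounds on the trust region around $x$, with no condition on the remaining sites. With the stencil in (6), both constants are $3C_0L\sqrt N\lambda_N^{3/4}$.

We deduce the theorem from a weighted form of Theorem 1. Its proof maps the sites into a Hilbert space, so it is essential that (8) does not depend on the dimension.

**Lemma 5.** Suppose in addition that $0\in\mathcal X$, $f(0)=0$ and $\nabla f(0)=0$. Every functional $\mu$ on at most $N$ points of $\mathcal X$ satisfies
$$\mu(f)^2\le CL^2N\lambda_N^{3/2}H[\mu].$$

*Proof of Lemma 5.* An atom at zero contributes to neither side, so let $\mu=\sum_ic_i\delta_{x_i}$ with $x_i\ne0$.

*The embedding.* Let $\Psi$ be the canonical feature map of the smooth kernel $W$, so that $\langle\Psi(x),\Psi(y)\rangle=W(x,y)$. It is smooth, and inner products of its derivatives are the corresponding mixed derivatives of $W$ [16, Sec. 4.3]. We have
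$$\|\Psi(x)\|=1,\qquad\|\Psi(x)-\Psi(y)\|=\frac{\sqrt2\,\|x-y\|}{\|x\|+\|y\|},\qquad\langle D\Psi(x)v,D\Psi(x)v'\rangle=\frac{\langle v,v'\rangle}{2\|x\|^2}.$$
Furthermore, $\|D^2\Psi(x)[v,v']\|\le C\|v\|\|v'\|/\|x\|^2$. Indeed, the square of the left side is a derivative of $W$ computed within the span of $x,v,v'$. Rotation invariance, homogeneity and compactness in $\mathbb R^3$ give an absolute constant.

*The jet.* On $\mathcal X\setminus\{0\}$, define
$$F(x)=\frac{f(x)}{\|x\|^2},\qquad u(x)=2\nabla f(x)-\frac{4f(x)x}{\|x\|^2},\qquad G(x)=D\Psi(x)u(x).$$
Since $u=2\|x\|^2\nabla F$, we have $\langle G(x),D\Psi(x)v\rangle=\langle\nabla F(x),v\rangle$. Also $|F|\le L/2$ and $\|u(x)\|\le4L\|x\|$, so $\|G\|\le CL$. The map $u$ is $8L$-Lipschitz along segments that avoid zero.

Attach to $\Psi(x_i)$ the affine function $F(x_i)+\langle G(x_i),\,\cdot-\Psi(x_i)\rangle$. We claim that this jet is $CL$-compatible. Let $x,y$ be two of the points $x_i$, and put $\varrho=\|\Psi(x)-\Psi(y)\|$.

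If $\|x-y\|>\|y\|/2$, then $\varrho\ge\sqrt2/5$, and the bounds on $F$ and $G$ suffice. Otherwise $\|x-y\|\le2\varrho\|y\|$, and the segment $y_s=y+s(x-y)$ has norms between $\|y\|/2$ and $3\|y\|/2$. On this segment $G$ is $CL/\|y\|$-Lipschitz. Thus $\|G(y_s)-G(y)\|\le CL\varrho$, and
$$F(x)-F(y)-\langle G(y),\Psi(x)-\Psi(y)\rangle=\int_0^1\langle G(y_s)-G(y),D\Psi(y_s)(x-y)\rangle\,ds$$
has absolute value at most $CL\varrho^2$. This proves the claim.

*Application of Theorem 1.* Work in the finite-dimensional span of the vectors $\Psi(x_i)$ and $G(x_i)$. Put
$$\tilde\mu=\sum_ic_i\|x_i\|^2\delta_{\Psi(x_i)},\qquad\zeta=\sum_ic_i\|x_i\|^2\Psi(x_i).$$
For $\eta>0$ with $\|\eta\zeta\|\le1/2$, attach the zero function to the points $0$ and $\eta\zeta$. The enlarged jet is still $CL$-compatible, and its sites have diameter at most two. The functional
$$\mu_\eta=\tilde\mu-\tilde\mu(1)\delta_0-(\delta_{\eta\zeta}-\delta_0)/\eta$$
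is balanced and takes the value $\mu(f)$ on this jet. Since $K[\delta_{\eta\zeta}/\eta]=4\eta\|\zeta\|^3$, we have $Q[\mu_\eta]=K[\mu_\eta]\to K[\tilde\mu]$ as $\eta\to0$. Theorem 1 gives
$$\mu(f)^2\le CL^2N\lambda_N^{3/2}K[\tilde\mu].$$
Finally,
$$K(\Psi(x),\Psi(y))=(2-2W)^{3/2}-2+6W=(2^{3/2}-2)+(6-3\sqrt2)W+2^{3/2}\sum_{j\ge2}\beta_jW^j.$$
For every $j\ge0$, the coefficient of $W^j$ is at most $48\beta_{j+2}$. So (3) yields $K[\tilde\mu]\le12H[\mu]$. ∎

*Proof of Theorem 2.* Translate $x$ to $0$ and write $V=V(0;\Xi)$. Interpolation reproduces affine functions, so we may assume $f(0)=0$ and $\nabla f(0)=0$.

Take distinct $y,z\in\mathcal X$ of norm at most $\rho$. Put $M=\rho+V$ and $\tau=(\delta_y-\delta_z)/\|y-z\|$. With $a=\|y\|$, $b=\|z\|$ and $r=\|y-z\|$, the definition of $K$ gives
$$r^2K[\tau]=3(a+b)\big((a-b)^2+r^2\big)-2r^3\le12\rho r^2.$$

The number $\tau(m)$ is linear in the data. Hence $\tau(m)=\nu(f)$ for a functional $\nu$ on $\Xi$ that does not depend on $f$. The error functional $\mu=\tau-\nu$ annihilates all cubic models on $\Xi$. It is therefore balanced, and
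$$K[\mu,c]=0\quad\text{for every balanced }c\text{ on }\Xi.\tag{15}$$
We show that $H[\mu]\le CM^2$.

Put $q=K[\mu]$ and $v=(y-z)/r$. The functional $\nu-\nu_v$ is balanced, so (15) and (4) give
$$q=K[\mu,\tau-\nu_v]\le\sqrt q\,\big(\sqrt{12\rho}+\sqrt V\big).$$
Thus $q\le13M$.

Consider the function $w(\xi)=K[\mu,\delta_\xi]$ on $\mathbb R^n$. By (15), it agrees on $\Xi$ with an affine function. As $0\in\Xi$ and $w(0)=0$, that function has the form $\langle\gamma,\cdot\rangle$. For every unit vector $v'$,
$$\langle\gamma,v'\rangle=\nu_{v'}(w)=K[\mu,\nu_{v'}]\le\sqrt{qV},$$
so $\|\gamma\|\le CM$. The function $w_0=w-\langle\gamma,\cdot\rangle$ vanishes on $\Xi$. Hence
$$\tau(w_0)=\mu(w_0)=q,\qquad|w_0(z)|\le2\rho^{3/2}\sqrt q+\rho\|\gamma\|\le CM^2.$$

Write $\mu=\sum_ic_i\delta_{x_i}$. By symmetry of $K$, and again because $w_0$ vanishes on $\Xi$,
$$\tfrac12H[\mu]=\mu(\|\cdot\|\,w)=\tau(\|\cdot\|\,w_0)+\Big\langle\gamma,\sum_ic_i\|x_i\|x_i\Big\rangle.$$
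The first term equals $aq+w_0(z)(a-b)/r$, which is at most $CM^2$. By the first inequality in (3), the second is at most $\|\gamma\|\sqrt{H[\mu]/3}$. Thus $H[\mu]\le CM^2+CM\sqrt{H[\mu]}$, and $H[\mu]\le CM^2$ follows.

Lemma 5, applied on at most $N+2$ points, now gives
$$|\tau(f-m)|=|\mu(f)|\le CL\sqrt N\lambda_N^{3/4}M.$$
Letting $z\to y$ proves (14) in the interior of $\mathcal X$, and continuity extends it to $\mathcal X$. Integration along $[x,y]$ gives the value bound. ∎

## 6. Convergence

### 6.1. Preliminary Assumptions and Definitions

**Assumption 2.** At least one objective is bounded below on $\mathcal X$.

Put
$$\Gamma=\min_\ell\Big(f_\ell(x_0)-\inf_{\mathcal X}f_\ell\Big),\qquad R=1+\frac{4\Gamma}\varepsilon.$$
For $T\ge1$, let $\mathcal S,\mathcal U,\mathcal M$ be the successful, unsuccessful and model-improving indices below $T$. Note that $|\Xi_t|\le(n+2)(t+1)$.

### 6.2. Convergence of Algorithm 1

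**Lemma 6.** We have $\sum_{t\in\mathcal U}\Delta_t\le2R$ and $T\le4|\mathcal U|+2R$. The database $\Xi_T$ has a spanning tree of length at most $7(1+\theta_0)R$.

*Proof.* A successful iteration lowers every objective by $\varepsilon\Delta_t/4$, so $\sum_{\mathcal S}\Delta_t\le R-1$. Telescoping the radii gives
$$0<\Delta_T\le1+\sum_{\mathcal S}\Delta_t-\tfrac12\sum_{\mathcal U}\Delta_t,$$
which proves the first claim.

A model-improving iteration is followed by a successful or unsuccessful one with the same radius. Hence $|\mathcal M|\le|\mathcal S|+|\mathcal U|+1$ and $\sum_{t<T}\Delta_t\le6R$.

The radius doubles at most $|\mathcal U|$ times, and at most $R-1$ successes occur at radius one. Thus $|\mathcal S|\le|\mathcal U|+R-1$, which gives the bound on $T$.

For the tree, join the initial sites to $x_0$, and join each later site to the iterate at which it was generated. The total length is at most $1+(1+\theta_0)\sum_{t<T}\Delta_t$. ∎

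**Theorem 3.** Let Assumptions 1 and 2 hold, and suppose $\omega(x_t)>\varepsilon$ for all $t<T$. Put
$$\lambda=\lambda_{(n+2)(T+1)},\qquad\kappa=\max_{t<T}\theta_t\sqrt{(n+2)(t+1)}.$$
Then, whatever search is used in step 2,
$$T\le C\Big(1+\frac\Gamma\varepsilon\Big)\Big(1+\frac L\varepsilon\big(\sqrt k\,(1+\theta_0)\lambda^{3/2}+\kappa\lambda^{3/4}\big)\Big).\tag{16}$$

*Proof.* By Lemma 6 it suffices to count unsuccessful iterations. Set
$$\Delta_*=\frac{3\varepsilon}{L(8C_0\kappa\lambda^{3/4}+2)}.$$
At most $2R/\Delta_*$ of them have radius greater than $\Delta_*$. Let $\mathcal U_*$ contain the others, and take $t\in\mathcal U_*$.

Since $V(x_t;\Xi_t)\le\theta_t\Delta_t$, Theorem 2 bounds all model gradient errors at $x_t$ by $C_0L\kappa\lambda^{3/4}\Delta_t$. By Lemma 1, the point $x_t+\Delta_td_t$ would have been accepted. The trial point therefore came from the search and satisfies (7).

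It was rejected, and the models interpolate at $x_t$. So $f_\ell(x^+)-m_\ell(x^+)>\varepsilon\Delta_t/4$ for some $\ell$, necessarily in $I_{\rm ex}$. By Lemma 4, the energy of this model increases by at least
$$\frac{\varepsilon^2}{80(1+\theta_0)\Delta_t}.$$
No model energy ever decreases. By (9) and Lemma 6, the energies on $\Xi_T$ sum to at most $CkL^2(1+\theta_0)R\lambda^3$. Hence
$$\sum_{t\in\mathcal U_*}\frac1{\Delta_t}\le\frac{CkL^2(1+\theta_0)^2R\lambda^3}{\varepsilon^2}.$$
The Cauchy–Schwarz inequality gives
$$|\mathcal U_*|\le\Big(\sum_{\mathcal U_*}\Delta_t\Big)^{1/2}\Big(\sum_{\mathcal U_*}\frac1{\Delta_t}\Big)^{1/2}\le\frac{C\sqrt k\,L(1+\theta_0)R\lambda^{3/2}}\varepsilon.$$
Adding the two counts proves (16). ∎

**Corollary 1.** Put $B=(1+\Gamma/\varepsilon)(1+L/\varepsilon)$.

1. With $\theta_t=((n+2)(t+1))^{-1/2}$, Algorithm 1 reaches an iterate with $\omega(x_t)\le\varepsilon$ after at most
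$$Cn\sqrt k\,B\,\ln^{3/2}(enkB)$$
evaluations. This iterate is no worse than $x_0$ in any objective.
2. With constant $\theta_t$, for example $\theta_t=4n$, it reaches such an iterate after $O(\varepsilon^{-4}\ln^{3/2}(1/\varepsilon))$ evaluations as $\varepsilon\to0$, all other parameters being fixed.

*Proof.* In the first case $\kappa=1$ and $\theta_0\le1$, so $T\le C\sqrt kB\lambda^{3/2}$. In the second, $\kappa=\theta_0\sqrt{(n+2)T}$. Solve (16) for $T$ and use $|\Xi_T|\le(n+2)(T+1)$. ∎

**Remark 1.** If $\varepsilon\le\min\{L,\Gamma\}$, then $B\le4L\Gamma/\varepsilon^2$. Already for $k=1$ and $\mathcal X=\mathbb R^n$, every deterministic method needs at least $nL\Gamma/(500\varepsilon^2)$ evaluations in the worst case when $1\le L\Gamma/\varepsilon^2\le n/\log(en)$ [17]. See [18] for randomized methods. For fixed $k$, the first bound is therefore optimal in this range up to the logarithm. Finite-difference descent attains the same order. What is new is that following an unscreened model of all past data costs at most a logarithmic factor more.

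## 7. Examples

In this section, constants may depend on $n$ and on the kernel, and $\mathcal X=\mathbb R^n$.

### 7.1. The Exponent of $N$ Is Sharp

For $f(x)=\frac12\sum_ix_i|x_i|$ and $\Xi=\{0,\pm e_1,\dots,\pm e_n\}$, the cubic model is $\frac12\sum_ix_i$. Here $L=1$, $V(0;\Xi)\le2$ and $N=2n+1$, while the gradient error at zero is $\sqrt n/2$. So (14) is sharp up to the logarithm. Nearly the same growth occurs when sites are added in a fixed dimension.

**Proposition 1.** Let $n\ge5$ be odd. For arbitrarily large $N$, there are a function with $1$-Lipschitz gradient and a database of $N$ points, containing $0$ and all $\pm e_i$, such that
$$\|\nabla f(0)-\nabla m(0)\|\ge c_nN^{1/2-1/(n-1)},\qquad c_n>0.$$

*Proof.* Put $r=(n+3)/2$, and let $S$ be the unit sphere. Add to $0$ and $\pm e_i$ the points of $h\mathbb Z^n$ with $1\le\|x\|\le1+C_1h$. Choose $C_1$ so that every ball of radius $C_1h$ centered on $S$ contains an $r\times\dots\times r$ block of these points. Then $N$ is of order $h^{1-n}$.

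Take $\chi\in C_c^\infty(-1,1)$ with $\chi(s)=s^{r-1}$ near zero. For $h\le\eta\le1/2$, set
$$f(x)=\eta^2x_1\,\chi\big((\|x\|^2-1)/\eta\big).$$
This function vanishes near zero, has uniformly bounded Hessian, and satisfies $\|\nabla^rf\|_{L^2}\le C\eta^{5/2-r}$.

The kernel $\|x\|^3$ is a multiple of the fundamental solution of the $r$-th power of the Laplacian. Cubic interpolation is the orthogonal projection for the seminorm $\|\nabla^r\cdot\|_{L^2}$ [19]. Hence $u=f-m$ also satisfies $\|\nabla^ru\|_{L^2}\le C\eta^{5/2-r}$.

In each ball above, $u$ vanishes on a block that determines polynomials of degree less than $r$, and $r>n/2$. Apply the Bramble–Hilbert lemma and the scaled trace inequality in these balls, and sum over a cover of $S$ with bounded overlap. For $j<r$ this gives
$$\|\nabla^ju\|_{L^2(S)}\le Ch^{r-j-1/2}\|\nabla^ru\|_{L^2}\le Ch^{1/2}\eta^{5/2-r}.\tag{17}$$

With normalized surface measure, define
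$$J_g(t)=\frac n{\sqrt t}\int_Sg(\sqrt t\,\vartheta)\,\vartheta_1\,d\vartheta.$$
The term $\|x\|^3$ does not contribute to $J_m$. The rest of $m$ is polyharmonic of order $r$ in the open unit ball. By Almansi's expansion it equals $\sum_{j<r}\|x\|^{2j}g_j$ with harmonic $g_j$. Hence $J_m(t)=\sum_{j<r}t^j\partial_1g_j(0)$ on $(0,1)$. This polynomial has the value $\partial_1m(0)$ at zero.

Since $m\in H^r_{\rm loc}$, the function $J_m$ is $C^{r-1}$ near $t=1$. Moreover, $J_f(t)=\eta^2\chi((t-1)/\eta)$. Taylor's formula at $t=1$ and (17) yield
$$\partial_1m(0)=\sum_{j<r}\frac{(-1)^j}{j!}\big(J_f^{(j)}(1)-J_u^{(j)}(1)\big)=(-1)^{r-1}\eta^{3-r}+O(h^{1/2}\eta^{5/2-r}).$$
Take $\eta$ to be a sufficiently large constant multiple of $h$. Then $|\partial_1m(0)|\ge ch^{-(n-3)/2}$. Dividing $f$ by a constant completes the proof. ∎

### 7.2. Gaussian and Multiquadric Models

The other two kernels tested in [1] do need a safeguard such as the one used there.

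**Proposition 2.** Let $\varphi$ be the Gaussian or the multiquadric with any fixed shape parameter. Interpolate $f(x)=\frac12\max\{x_1,0\}^2$ with this kernel and a linear tail on
$$\{0,\pm e_1,\dots,\pm e_n\}\cup\{-2\eta e_1,-\eta e_1,\eta e_1\}.$$
For small $\eta>0$, the maximal error on the closed unit ball $\mathbb B$ is at least $c/\eta$ with $c>0$.

*Proof.* The interpolant $m$ lies in the span of the affine functions, the translates $\varphi(\|\cdot\mp e_i\|)$, and the divided differences of $s\mapsto\varphi(\|\cdot-se_1\|)$ of orders $0,\dots,3$ at the clustered nodes. As $\eta\to0$, these divided differences converge in $C^3(\mathbb B)$ to nonzero multiples of $\partial_1^j\varphi(\|\cdot\|)$.

The limiting family is linearly independent on $\mathbb B$. Indeed, a vanishing combination vanishes everywhere by analyticity. Away from zero, its Fourier transform is an exponential polynomial times the generalized Fourier transform of the kernel. The latter has no zeros [15, Chs. 6 and 8], so all coefficients vanish.

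It follows that $\|m\|_{C^3(\mathbb B)}\le C\|m\|_{C(\mathbb B)}$ uniformly for small $\eta$. The third divided difference of the data at $-2\eta,-\eta,0,\eta$ is $1/(12\eta)$. Thus $\partial_1^3m=1/(2\eta)$ somewhere in $\mathbb B$, while $f$ is bounded there. ∎

### 7.3. Model Hessians Can Be Unbounded

The definition of a fully linear class in [1,4] also asks for uniformly Lipschitz model gradients. This does not follow from our certificate.

In $\mathbb R^2$, take $f=x_2^2/2$ and the sites $(\pm h,0)$, $(0,\eta)$, $(0,1)$ with $\eta=h^{3/2}$. The certificate at $(h,0)$ stays bounded as $h\to0$. The balanced functionals are the multiples of
$$\nu=\tfrac{1-\eta}2\big(\delta_{(h,0)}+\delta_{(-h,0)}\big)-\delta_{(0,\eta)}+\eta\,\delta_{(0,1)}.$$
We have $\nu(f)=\eta(1-\eta)/2$ and $Q[\nu]=K[\nu]\le36\eta^2$. The coefficient functional of the model is $(\nu(f)/Q[\nu])\,\nu$. Differentiation gives
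$$\partial_1^2m(0)=6h(1-\eta)\frac{\nu(f)}{Q[\nu]}\ge\frac{(1-\eta)^2}{12\sqrt h}.$$
This is why the analysis in Section 6 uses no Hessian bound.

## 8. Conclusion

A cubic RBF model may interpolate every available evaluation. One well-poised subset secures the fully linear error bounds, and the total energy is controlled by the length of the path along which the data were collected. For the heterogeneous problems of [1], this gives a total number of evaluations that is linear in the dimension up to logarithms. It also separates the cubic kernel from the Gaussian and the multiquadric by a proof, complementing the experiments in [1,6].

The results assume exact values and exact arithmetic, and they do not address the conditioning or cost of the interpolation systems. The nearly optimal bound uses improvement points much closer to the iterate than the trust region radius. It remains open whether sampling at that radius can achieve the same rate, and whether the constant in (14) can be made independent of $N$ in dimensions two and three.
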